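# A short proof of the prediction rate for penalized functional discriminant analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the penalized optimal scoring estimator for functional data has out-of-sample risk $\mathcal O_p(n^{-1/(1+\theta)})$, which is Theorem 2.1 of Sun (2022). The proof consists of one variance computation and one quadratic inequality between real numbers. It needs no bias–variance decomposition, operator inverse, operator inequality, exponential tail bound or leave-one-out identity. The dependence of the scores on the random class sizes, which the original proof sets aside, is handled exactly. The same argument bounds every moment of the risk and extends to an unpenalized null space.

## 1 Introduction

### 1.1 Background: functional discriminant analysis

A linear classifier for curves projects each curve on a fixed direction and compares the result with a threshold (Delaigle & Hall, 2012). Optimal scoring estimates this direction by giving each class a numerical score and regressing the scores on the curves under a roughness penalty (Hastie, Buja & Tibshirani, 1995). Sun (2022) derived a rate for the prediction risk of this estimator, adapting an argument of Lila, Zhang & Rane (2021).

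Two features separate the problem from ordinary functional regression. The residual is uncorrelated with the curve, but its conditional mean given the curve need not vanish. Also, the scores depend on the class sizes, so the responses are not independent.

### 1.2 Earlier proofs

Sun (2022) writes the estimator through the regularized inverse of an empirical covariance operator and splits the error into bias and variance. Each part is bounded with the Cordes inequality for fractional powers of operators and with estimates of Tong & Ng (2018), which rest on a Bernstein inequality in Hilbert space. The closest general method is that of Lin, Guo & Zhou (2017), who control the empirical inverse by a second-order resolvent identity. Caponnetto & De Vito (2007) and Hsu, Kakade & Zhang (2014) also rely on concentration of the empirical covariance.

More elementary analyses of ridge regression exist. Cai & Yuan (2012) and Lian (2012) combine resolvent expansions with second moments. The simplest analysis we know, by Mourtada & Rosasco (2022), uses a bias–variance decomposition, exchangeability, the Sherman–Morrison identity and operator convexity. All three require a conditionally centered residual, so they do not cover the present problem. Vaškevičius & Zhivotovskiy (2023, Theorem 2.2) remove this requirement by an average stability argument. Their bound is finite-dimensional, is expressed through leverage scores, and assumes independent responses, so further steps are needed to reach Sun's theorem.

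Our proof borrows three standard devices:

- Applying Cauchy–Schwarz in a basis that diagonalizes both the risk and the penalty comes from spline theory (Gu & Qiu, 1993; Yuan & Cai, 2010).
- Testing the normal equation against the error is a form of the usual basic inequality (van de Geer, 2000).
- The variance computation is the one used by Caponnetto & De Vito (2007) and Lin et al. (2017), with the class indicators added as two extra coordinates.

The contribution is the argument of Lemma A.2, which shows that these devices are enough.

Section 2 states the theorem, and Section 3 treats two variants of the estimator. The complete proof of the theorem is Appendix A. Appendix B proves the supplementary results and is not needed for the theorem.

### 1.3 Setup and Notation

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $\mathcal L^2=\mathcal L^2([0,1])$. We use $|\cdot|$ for the Euclidean norm of a finite or infinite sequence.

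The observations $(g_i,x_i)$, $i=1,\dots,n$, are independent copies of $(G,X)\in\{0,1\}\times\mathcal L^2$, where $E\|X\|^2<\infty$ and $E[X]=0$. Class $j$ has probability $\pi_j\in(0,1)$, mean $\mu_j$ and sample size $n_j$, and $\mu_1\ne\mu_0$. Define

$$L_Cf=E[\langle X,f\rangle X],\qquad \|f\|_C^2=E[\langle X,f\rangle^2].$$

Sun assumes that $E[X(s)X(t)\mid G]$ is the same function $C(s,t)$ in both classes. In that case $C$ is the kernel of $L_C$. We do not need this assumption.

For a function of $(G,X)$, let $E_n$ denote its sample average and $E^*$ its expectation over a new observation, with the training sample held fixed. The symbol $\lesssim$ hides constants that depend on neither $n$ nor the sample.

### 1.4 Rationale for the proof

The normal equation can be read in two ways. The first involves the in-sample error, and dropping that nonnegative term bounds the roughness of the estimation error. The second involves the out-of-sample error and bounds it in terms of the same roughness. Substituting the first bound into the second gives a quadratic inequality.

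Both readings involve the same fluctuation, namely the difference between the sample and population means of a residual times a projection. A residual is linear in the scores and the direction jointly. One random variable therefore controls this fluctuation for all scores and directions, including those computed from the data.

## 2 Univariate functional data

### 2.1 Regularized estimation

Let $\mathcal H$ be a reproducing kernel Hilbert space on $[0,1]$ with continuous kernel $K$ and integral operator $L_K$. Sun takes the Sobolev space $\mathcal W^2$ with $\|\beta\|_{\mathcal H}^2=\|\beta''\|^2+\epsilon\|\beta\|^2$ and $\epsilon>0$ or, when $\epsilon=0$, its subspace orthogonal to the affine functions. Both choices are covered.

For scores $a=(a_1,a_0)\in\mathbb R^2$ and $\lambda>0$, define

$$\hat\beta_a=\underset{\beta\in\mathcal H}{\arg\min}\ \frac1n\sum_{i=1}^n\big(a_{g_i}-\langle x_i,\beta\rangle\big)^2+\lambda\|\beta\|_{\mathcal H}^2. \tag{1}$$

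The optimal scoring estimator is

$$\boxed{\hat\beta=\hat\beta_{\hat a},\qquad \hat a=\Big(\sqrt{n_0/n_1},\,-\sqrt{n_1/n_0}\Big).}$$

If one class is absent from the sample, we set $\hat\beta=0$.

### 2.2 Theory

Let $\tau_k$ be the eigenvalues of $T=L_K^{1/2}L_CL_K^{1/2}$. The assumptions are those of Sun (2022).

**Assumption 1.** $\|X\|\le M_2$ almost surely, for a constant $M_2$. Put $\kappa=M_2\|L_K^{1/2}\|_{op}$.

**Assumption 2.** Some $\beta_0\in\mathcal H$ solves $L_C\beta_0=\sqrt{\pi_0\pi_1}\,(\mu_1-\mu_0)$.

**Assumption 3.** There are $c,\theta>0$ such that $D(\lambda)=\sum_k\tau_k/(\tau_k+\lambda)\le c\lambda^{-\theta}$.

The factor $\sqrt{\pi_0\pi_1}$ is the normalization under which Sun proves the theorem (Appendix B.2 there). It does not affect the classifier. It cannot be omitted, because $\|\beta_0\|_C>0$ and so $\hat\beta$ can converge to only one multiple of $\beta_0$.

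The out-of-sample risk is

$$R=E^*\big[\langle X,\hat\beta-\beta_0\rangle^2\big]=\|\hat\beta-\beta_0\|_C^2 .$$

**Theorem 2.1** (Sun, 2022). Suppose that Assumptions 1–3 hold and that $\lambda\asymp n^{-1/(1+\theta)}$. Then

$$\boxed{R=\mathcal O_p\big(n^{-\frac1{1+\theta}}\big).}$$

The proof is given in Appendix A. Sun's proof ends with a finite-sample bound at confidence $1-\delta$, with a factor $\delta^{-2}\log^6(2/\delta)$. The next result, derived in Appendix B.1, improves this factor.

**Corollary 2.2.** Under the same conditions, for each integer $m\ge1$ there is a constant $c_m$ such that $(E[R^m])^{1/m}\le c_mn^{-1/(1+\theta)}$ for all $n$. Hence, for each $\delta\in(0,1)$, with probability at least $1-\delta$,

$$R\le c_m\,\delta^{-1/m}\,n^{-\frac1{1+\theta}}.$$

## 3 Extension: Unpenalized null space and centered curves

Sun's proof concerns estimator (1). Equation (5) of the thesis, as computed there, leaves affine functions unpenalized, and the curves are described as mean-centered. The following result, derived in Appendix B.2, covers these versions as well.

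**Proposition 3.1.** Suppose that Assumptions 1–3 hold for $\mathcal H=\mathcal W^2$ with some $\epsilon>0$. Theorem 2.1 remains true, for any choice of minimizer, after either or both of the following changes to (1):

(i) the penalty $\lambda\|\beta\|_{\mathcal H}^2$ is replaced by $\lambda\|\beta''\|^2$;

(ii) each $x_i$ is replaced by $x_i-\bar x$, where $\bar x$ is the sample mean.

## 4 Conclusion & Discussion

The rate for penalized optimal scoring follows from the normal equation, Cauchy–Schwarz and Markov's inequality. The central estimate holds for every sample and every pair of scores, so the dependent responses cost almost nothing.

The proof of Theorem 2.1 uses Assumption 1 only to obtain $E[z_k^2|W|^2]\lesssim\tau_k$ in Lemma A.1. Suppose instead, as in Cai & Yuan (2012), that $E[\langle X,f\rangle^4]\le c'\|f\|_C^4$ for all $f$. In the notation of Appendix A, Cauchy–Schwarz then gives $E[z_j^2z_k^2]\le c'\tau_j\tau_k$, and hence $E[z_k^2|W|^2]\le(1+c'\operatorname{Tr}T)\tau_k$. So Theorem 2.1 also holds under this condition. Gaussian classes, which Assumption 1 excludes, satisfy it with $c'=3/\min(\pi_0,\pi_1)$.

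## Appendix A Excess Prediction Risk

### A.1 Setup

We use the standard fact that $L_K^{1/2}$ maps $(\ker L_K)^\perp$ isometrically onto $\mathcal H$ (Cucker & Smale, 2002). Choose an orthonormal basis $\{\eta_k\}$ of $(\ker L_K)^\perp$ with $T\eta_k=\tau_k\eta_k$. Then $\varphi_k=L_K^{1/2}\eta_k$ is an orthonormal basis of $\mathcal H$, and the variables $z_k=\langle X,\varphi_k\rangle=\langle L_K^{1/2}X,\eta_k\rangle$ satisfy

$$E[z_jz_k]=\tau_k1\{j=k\},\qquad \sum_kz_k^2\le\kappa^2 .$$

For $h=\sum_kh_k\varphi_k\in\mathcal H$ we have $\langle X,h\rangle=\sum_kh_kz_k$, and we define

$$\|h\|_\lambda^2=\|h\|_C^2+\lambda\|h\|_{\mathcal H}^2=\sum_k(\tau_k+\lambda)h_k^2 .$$

The population counterpart of $\hat\beta_a$ is $\beta_a=\sqrt{\pi_0\pi_1}\,(a_1-a_0)\beta_0$. Indeed, $E[X]=0$ gives $\pi_1\mu_1=-\pi_0\mu_0=\pi_0\pi_1(\mu_1-\mu_0)$, so by Assumption 2,

$$E^*[a_GX]=\pi_0\pi_1(a_1-a_0)(\mu_1-\mu_0)=L_C\beta_a . \tag{2}$$

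### A.2 Variance

**Lemma A.1.** There is a random variable $\Delta\ge0$ with $E[\Delta^2]\le(1+\kappa^2)D(\lambda)/n$ such that, simultaneously for all $a\in\mathbb R^2$ and $\beta,h\in\mathcal H$,

$$(E_n-E^*)\big[(a_G-\langle X,\beta\rangle)\langle X,h\rangle\big]\le\Delta\,\big(|a|+\|\beta\|_{\mathcal H}\big)\,\|h\|_\lambda .$$

*Proof:* Let $W=(G,1-G,z_1,z_2,\dots)$, so that $|W|^2\le1+\kappa^2$. Set

$$\xi_k=(E_n-E^*)[z_kW],\qquad \Delta^2=\sum_k\frac{|\xi_k|^2}{\tau_k+\lambda}.$$

Each $\xi_k$ is an average of $n$ independent centered vectors. Thus

$$E|\xi_k|^2\le\frac{E[z_k^2|W|^2]}{n}\le\frac{(1+\kappa^2)\tau_k}{n},$$

and summing over $k$ gives the bound on $E[\Delta^2]$.

Next, $a_G-\langle X,\beta\rangle=v\cdot W$, where $v$ lists $a_1$, $a_0$ and the coefficients of $-\beta$. In particular $|v|\le|a|+\|\beta\|_{\mathcal H}$. The left side of the claimed inequality is linear and continuous in $h$, so it equals $\sum_kh_k\,(v\cdot\xi_k)$. By Cauchy–Schwarz this is at most $|v|\,\Delta\,\|h\|_\lambda$. ∎

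### A.3 The normal equation

**Lemma A.2.** Simultaneously for all $a\in\mathbb R^2$,

$$\boxed{\|\hat\beta_a-\beta_a\|_\lambda\le\Big(2+\frac{\Delta^2}{\lambda}\Big)A,\qquad A=(\Delta+\sqrt\lambda)\big(|a|+\|\beta_a\|_{\mathcal H}\big).}$$

*Proof:* Put $h=\hat\beta_a-\beta_a$ and $N=\|h\|_\lambda$. We may assume $N>0$. The first-order condition for (1) in the direction $h$, and equation (2), give

$$E_n\big[(a_G-\langle X,\hat\beta_a\rangle)\langle X,h\rangle\big]=\lambda\langle\hat\beta_a,h\rangle_{\mathcal H},\qquad E^*\big[(a_G-\langle X,\beta_a\rangle)\langle X,h\rangle\big]=0 .$$

Let $\Gamma(\beta)$ denote the left side of the inequality in Lemma A.1. The two residuals above differ by $\langle X,h\rangle$, so subtracting the equations gives two identities:

$$E_n[\langle X,h\rangle^2]+\lambda\|h\|_{\mathcal H}^2=\Gamma(\beta_a)-\lambda\langle\beta_a,h\rangle_{\mathcal H}\le AN, \tag{3}$$

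$$E^*[\langle X,h\rangle^2]+\lambda\|h\|_{\mathcal H}^2=\Gamma(\hat\beta_a)-\lambda\langle\beta_a,h\rangle_{\mathcal H}\le\big(A+\Delta\|h\|_{\mathcal H}\big)N. \tag{4}$$

The upper bounds follow from Lemma A.1, together with $\sqrt\lambda\,\|h\|_{\mathcal H}\le N$ and $\|\hat\beta_a\|_{\mathcal H}\le\|\beta_a\|_{\mathcal H}+\|h\|_{\mathcal H}$.

By (3), $\|h\|_{\mathcal H}\le\sqrt{AN/\lambda}$. The left side of (4) is $N^2$. Therefore

$$N\le A+\Delta\sqrt{\frac{AN}{\lambda}}\le A+\frac N2+\frac{A\Delta^2}{2\lambda},$$

which rearranges to the claim. ∎

### A.4 Out-of-sample risk

*Proof of Theorem 2.1:* Let $\hat\pi=n_1/n$, $u=\sqrt n\,|\hat\pi-\pi_1|$ and $t=\Delta/\sqrt\lambda$. Then $E[u^2]=\pi_0\pi_1$. By Lemma A.1 and Assumption 3,

$$E[t^2]\le\frac{c\,(1+\kappa^2)}{n\lambda^{1+\theta}}\lesssim1 .$$

By Markov's inequality, $t$ and $u$ are $\mathcal O_p(1)$. In particular, the event $\Omega=\{|\hat\pi-\pi_1|\le\min(\pi_0,\pi_1)/2\}$ has probability tending to one.

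On $\Omega$ the sample scores are defined, and

$$\beta_{\hat a}=\rho\beta_0,\qquad \rho=\sqrt{\frac{\pi_0\pi_1}{\hat\pi(1-\hat\pi)}} .$$

Since $\hat\pi$ stays away from $0$ and $1$ on $\Omega$, we have $|\hat a|+\rho\lesssim1$ and $|\rho-1|\lesssim u/\sqrt n\lesssim u\sqrt\lambda$ there. Lemma A.2 with $a=\hat a$ now gives

$$R\le2\|\hat\beta_{\hat a}-\beta_{\hat a}\|_\lambda^2+2(\rho-1)^2\|\beta_0\|_C^2\lesssim\lambda\,(1+t^6+u^2)\quad\text{on }\Omega. \tag{5}$$

Hence $R=\mathcal O_p(\lambda)=\mathcal O_p(n^{-1/(1+\theta)})$. ∎

## Appendix B Derivations

We keep the notation of Appendix A.

### B.1 Corollary 2.2

*Proof:* Constants may depend on $m$. Let $V_1,\dots,V_n$ be independent, identically distributed, centered vectors in a Hilbert space, with $|V_i|\le b$ and $nE|V_1|^2\le b^2$. Then

$$E\Big|\sum_iV_i\Big|^{2m}\lesssim b^{2m}. \tag{6}$$

To see this, expand $(\sum_{i,j}V_i\cdot V_j)^m$. Terms in which some index occurs exactly once have mean zero. Bound each remaining term by a product of norms, and group the terms by the partition of the $2m$ positions into blocks of equal indices. A block of size $r\ge2$ contributes a factor of at most $nE|V_1|^r\le b^r$. The number of partitions depends only on $m$, which proves (6).

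Taking $V_i=(g_i-\pi_1)/\sqrt n$ shows that every moment of $u$ is bounded in $n$. For $t$, let $U$ be the array $\big(z_kW/\sqrt{\tau_k+\lambda}\big)_k$, so that $|U|^2\le\kappa^2(1+\kappa^2)/\lambda$. Let $U_i$ be its value at the $i$th observation, and put $V_i=(U_i-E[U])/(n\sqrt\lambda)$. Then

$$t=\Big|\sum_iV_i\Big|,\qquad |V_i|\lesssim\frac1{n\lambda}\lesssim1,\qquad nE|V_1|^2=E[t^2]\lesssim1 .$$

So every moment of $t$ is also bounded, and (5) gives $E[R^m1_\Omega]\lesssim\lambda^m$.

It remains to treat $\Omega^c$. When both classes are present, comparison with $\beta=0$ in (1) gives $\lambda\|\hat\beta\|_{\mathcal H}^2\le E_n[\hat a_G^2]=1$. Otherwise $\hat\beta=0$. In either case $R\lesssim1/\lambda$. Since

$$P(\Omega^c)\lesssim n^{-2m}E[u^{4m}]\lesssim\lambda^{2m},$$

we obtain $E[R^m1_{\Omega^c}]\lesssim\lambda^m$. This proves the moment bound, and Markov's inequality gives the probability bound. ∎

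### B.2 Proposition 3.1

*Proof of (i):* Let $\mathcal N$ be the space of affine functions $\ell$ with $\|\ell\|_C=0$. Almost surely, adding an element of $\mathcal N$ to a minimizer changes neither the objective nor the risk. We may therefore take $h=\hat\beta_a-\beta_a$ orthogonal to $\mathcal N$ in $\mathcal H$.

Write $h=\ell+f$ with $\ell$ affine and $f(0)=f'(0)=0$. Integrating twice gives $\|f\|_C\lesssim\|f\|_{\mathcal H}\lesssim\|h''\|$. Equivalence of norms in finite dimension gives $\operatorname{dist}_{\mathcal H}(\ell,\mathcal N)\lesssim\|\ell\|_C\le\|h\|_C+\|f\|_C$. Hence

$$\|h\|_{\mathcal H}=\operatorname{dist}_{\mathcal H}(h,\mathcal N)\lesssim\|h\|_C+\|h''\|. \tag{7}$$

Because $|\langle\beta_a'',h''\rangle|\le\|\beta_a\|_{\mathcal H}\|h\|_{\mathcal H}$, the derivation of (3) and (4) now yields

$$\lambda\|h''\|^2\le AN,\qquad \|h\|_C^2+\lambda\|h''\|^2\le\big(A+\Delta\|h\|_{\mathcal H}\big)N.$$

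By (7) and $\lambda\lesssim1$, we have $N^2\lesssim\|h\|_C^2+\lambda\|h''\|^2$. Using (7) once more,

$$N\lesssim A+\Delta N+\Delta\sqrt{AN/\lambda}.$$

Since $\Delta=\mathcal O_p(\sqrt\lambda)=o_p(1)$, the term $\Delta N$ can be absorbed on the left with probability tending to one. On that event, the last step of Lemma A.2 gives $N\lesssim(1+\Delta^2/\lambda)A$ for all $a$. Section A.4 then applies unchanged.

*Proof of (ii), with either penalty:* The sample scores sum to zero, and so do the centered curves. The fitted residuals $r_i=\hat a_{g_i}-\langle x_i-\bar x,\hat\beta\rangle$ therefore sum to zero, which gives $\sum_ir_i(x_i-\bar x)=\sum_ir_ix_i$. It follows that $\hat\beta$ solves the normal equation of the uncentered problem with scores

$$a=\hat a+\langle\bar x,\hat\beta\rangle\,(1,1).$$

A common shift of the scores leaves $\beta_a=\rho\beta_0$ unchanged. Since $\|\bar x\|=\mathcal O_p(n^{-1/2})$, we have $|a|\le\mathcal O_p(1)+\mathcal O_p(n^{-1/2})\|h\|_{\mathcal H}$. Lemma A.2 and its version in (i) are uniform in $a$, so

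$$N\le\mathcal O_p(\sqrt\lambda)\big(|a|+\|\beta_a\|_{\mathcal H}\big)\le\mathcal O_p(\sqrt\lambda)+\mathcal O_p(n^{-1/2})\,N .$$

Thus $N=\mathcal O_p(\sqrt\lambda)$, and $R\le2N^2+2(\rho-1)^2\|\beta_0\|_C^2=\mathcal O_p(\lambda)$. ∎
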